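\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ISDp}{ISD$^{\ast}$}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Gaussian Recentering and Score-Driven Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit score-driven update is a point about which the linear terms of a
Gaussian log prior and of the log likelihood cancel. We use this fact to give a
simpler proof of the theorem of Hansen and Tong that compares explicit and
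implicit updates with the posterior mean to second order in the predictive
covariance. Once the posterior is centered at the implicit update, symmetry
leaves a single Gaussian moment to compute. The proof needs neither Tweedie's
formula nor differentiation under an integral, and the normalizing constant
enters only at leading order. We obtain the full theorem, including its
uniformity, under weaker conditions: the likelihood must be smooth only near the
predictive mean, and no global bounds on its derivatives are required.
\end{abstract}

\noindent{\small\textit{Keywords:} score-driven models; implicit updating;
posterior mean; Gaussian change of mean; Laplace's method.}

\noindent{\small\textit{2020 Mathematics Subject Classification:}
Primary 62M20; Secondary 62F15, 41A60.}

\noindent{\small\textit{JEL Classification:} C11, C22}

\section{Introduction}\label{sec:intro}

A score-driven filter revises a parameter by moving it along the gradient of the
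latest log likelihood; see \citet{CKL} and \citet{Harvey}. The explicit version
(ESD) takes the gradient at the starting point of the step, and the implicit
version (ISD) of \citet{LOD} takes it at the end point. \citet[Theorem~1]{HT}
determine how far each version is from Bayesian updating when the predictive law
is Gaussian with a small covariance $\varepsilon\Omega$. Up to
$O(\varepsilon^3)$, the posterior mean differs from ESD by $\varepsilon^2(u+v)$
and from ISD by $\varepsilon^2v$. Here $u$ is a curvature term, and $v$ is a
mean--mode term that depends on the third derivative of the log likelihood.

Their proof expands the posterior mean and the implicit update separately about
the predictive mean, and finds the same term $u$ in both. We compare the two
directly. If the posterior is centered at the implicit update, then
$$
\text{posterior mean}-\text{implicit update}
=\frac{\E[XG(X)]}{\E[G(X)]},\qquad X\sim\N_d(0,\varepsilon\Omega),
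$$
where $G$ is a tilted likelihood with $G(0)=1$ and $\nabla G(0)=0$. Even terms of
$G$ contribute nothing to the numerator, and there is no linear term. The cubic
term therefore gives the leading contribution, which is $\varepsilon^2v$, and the
denominator can be replaced by one.

This approach has three benefits. First, the proof reduces to completing a
square, Taylor's theorem, a contraction, and the formula for Gaussian fourth
moments. Second, it explains why ISD captures all of the curvature term: $u$
arises once, from the implicit equation, and never appears in an integral. Third,
it removes the global smoothness, positivity, and derivative bounds assumed by
\citet{HT}, as well as the lower eigenvalue bound in their uniform statement.

The expansion is due to \citet{HT}, and the tools we use are classical. Shifting
a Gaussian mean so as to absorb the linear part of a log integrand is the device
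behind the importance sampler of \citet{GHS}; see also \citet{AJR} for the
lognormal Laplace transform. The identification of ISD with a posterior mode is
from \citet{LOD}. The cubic correction from mode to mean belongs to Laplace's
method \citep{Lindley,TK}, and \citet{Katsevich} proves a sharper remainder for
functions that are odd about the mode. Closest to our argument is a remark after
the proof of Proposition~5 in \citet{HT}. It interprets the correction as a
Gaussian fourth moment, but takes the error order from their expansion about the
predictive mean. Our contribution is to reverse this deduction. When the Gaussian
factor keeps the predictive covariance, the moment calculation has an elementary
remainder bound and yields the theorem itself.

Section~\ref{sec:recenter} gives the exact identity. Section~\ref{sec:local}
states the theorem and compares the proof with the existing routes,
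Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion}
concludes. The complete proof is in Appendix~\ref{app:main}, and it relies on none
of the results cited above.

\section{Recentering at the Implicit Update}\label{sec:recenter}

Fix an observation $y$, and write $L(\theta)=p(y|\theta)$ and $\ell=\log L$ for
$\theta\in\R^d$. The predictive law is $\theta\sim\N_d(a,P)$ with $P\succ0$. The
Bayesian, explicit, and implicit corrections are given by
\begin{equation}\label{eq:updates}
\Delta^B=\E(\theta|y)-a,\qquad
\Delta^E=P\nabla\ell(a),\qquad
\Delta^I=P\nabla\ell(a+\Delta^I).
\end{equation}
Throughout, $X\sim\N_d(0,P)$ has density $\phi_P$, and $\norm{\cdot}$ is the
Euclidean norm or the operator norm that it induces on matrices and tensors.

\begin{lemma}[Recentering identity]\label{lem:recenter}
Suppose that the posterior mean exists, and that $L$ is positive and
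differentiable at $z=a+\Delta^I$, where $\Delta^I$ solves the last equation in
(\ref{eq:updates}). Then
\begin{equation}\label{eq:identity}
\Delta^B-\Delta^I=\frac{\E[XG(X)]}{\E[G(X)]},
\qquad\text{where}\quad
G(x)=\frac{L(z+x)}{L(z)}\exp\{-x'\nabla\ell(z)\}.
\end{equation}
\end{lemma}

The identity is exact at every covariance. It uses only the implicit equation, so
we never have to show that $z$ maximizes the posterior density. The function
$\log G$ is the log likelihood minus its tangent plane at $z$, and so its Taylor
expansion starts with the quadratic term.

\section{Local Comparison with Bayesian Updating}\label{sec:local}

We now let the predictive covariance shrink. We state the conditions and the
theorem, and then describe which steps of the earlier arguments are no longer
needed.

\subsection{Regularity conditions}

No derivative of $L$ is integrated in (\ref{eq:identity}). It is therefore enough
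to have smoothness near $a$ and a growth bound on $L$ elsewhere.

\begin{assumption}[Growth and local smoothness]\label{ass:local}
The function $L\geq0$ is measurable, and there are positive constants $C,c,r,M$
with the following properties.
\begin{enumerate}
\item[(i)] $L(a+x)\leq CL(a)\exp(c\norm{x}^2)$ for every $x\in\R^d$.
\item[(ii)] On the ball $\norm{\theta-a}\leq2r$, $L$ is positive and of class
$C^5$, and $\norm{\nabla^k\ell(\theta)}\leq M$ for $k=1,\ldots,5$.
\end{enumerate}
\end{assumption}

The hypothesis in \citet[Assumption~1 with $K=5$]{HT} is that $L$ is positive and
of class $C^5$ on all of $\R^d$, with
\begin{equation}\label{eq:HT}
\norm{\nabla^kL(a+x)}\leq CL(a)\exp(c\norm{x}^2),
\qquad x\in\R^d,\quad k=0,\ldots,5.
\end{equation}
Their uniform statement covers sets of $(a,y,\Omega)$ that share $C$ and $c$ and
on which the eigenvalues of $\Omega$ stay in a compact subset of $(0,\infty)$.
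For a single pair $(a,y)$, their hypothesis implies ours by continuity. The next
lemma shows that uniformity also carries over.

\begin{lemma}\label{lem:conditions}
If $L$ is positive, of class $C^5$, and satisfies (\ref{eq:HT}), then
Assumption~\ref{ass:local} holds with constants that depend only on $d$, $C$, and
$c$.
\end{lemma}

\subsection{The second-order expansion}

Let $s$, $H$, and $T$ be the first three derivatives of $\ell$ at $a$, and let
$T^I=\nabla^3\ell(a+\Delta^I)$. The contraction of $T$ with a matrix $A$ is the
vector with entries $(T:A)_i=\sum_{j,k}T_{ijk}A_{jk}$. By
Lemma~\ref{lem:conditions}, the following result contains Theorem~1 of
\citet{HT}.

\begin{theorem}[Second-order comparison of the three updates]\label{thm:main}
Let Assumption~\ref{ass:local} hold, let $P=\varepsilon\Omega$ with
$\Omega\succ0$, and put $u=\Omega H\Omega s$ and $v=\tfrac12\Omega(T:\Omega)$.
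There is an $\varepsilon_0>0$ such that, for $0<\varepsilon\leq\varepsilon_0$,
the posterior mean exists, the implicit equation has exactly one solution with
$\norm{\Delta^I}\leq r$, and
\begin{align*}
\Delta^E&=\varepsilon\Omega s,\\
\Delta^I&=\varepsilon\Omega s+\varepsilon^2u+O(\varepsilon^3),\\
\Delta^B&=\varepsilon\Omega s+\varepsilon^2(u+v)+O(\varepsilon^3).
\end{align*}
In particular, $\Delta^B-\Delta^E=\varepsilon^2(u+v)+O(\varepsilon^3)$ and
$\Delta^B-\Delta^I=\varepsilon^2v+O(\varepsilon^3)$. The threshold
$\varepsilon_0$ and the constants in the remainders depend only on $d,C,c,r,M$
and an upper bound for $\norm{\Omega}$.
\end{theorem}

By uniqueness, every branch of implicit solutions that tends to zero agrees with
this $\Delta^I$ for small $\varepsilon$. The proof obtains $u$ by substituting the
implicit equation into itself, and it obtains $v$ from
\begin{equation}\label{eq:gap}
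\Delta^B-\Delta^I=\tfrac12P(T^I:P)+O(\norm{P}^3),
\end{equation}
which is the leading-order evaluation of (\ref{eq:identity}).

Equation (\ref{eq:gap}) also gives the third-order accuracy of the mean-corrected
update \ISDp{} of \citet[Proposition~5]{HT} under the weaker conditions.

\begin{corollary}[\ISDp{}]\label{cor:star}
In the setting of Theorem~\ref{thm:main}, the matrix
$W=\{P^{-1}-\nabla^2\ell(a+\Delta^I)\}^{-1}$ exists and is positive definite for
small $\varepsilon$, and
$\Delta^B=\Delta^I+\tfrac12W(T^I:W)+O(\varepsilon^3)$.
\end{corollary}

\subsection{Relation to earlier proofs}

We know of two other routes to the expansion. The first is that of \citet{HT},
which starts from Tweedie's formula, $\Delta^B=P\nabla f(a)/f(a)$ with
$f(a)=\E L(a+X)$, and expands both $f$ and $\nabla f$. A heat-semigroup expansion
of this kind also underlies the small-noise comparison of denoisers in
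\citet[Lemma~2.3]{LWL}. In one dimension, the calculation amounts to
$$
\Delta^B
=P\,\frac{s+\tfrac12P(T+3Hs+s^3)+O(P^2)}{1+\tfrac12P(H+s^2)+O(P^2)}.
$$
The correction in the denominator must be kept, because it cancels $s^3$ and one
of the three copies of $Hs$. In higher dimensions, the cancellation is organized
by a tensor identity. That proof is already short, and what recentering saves is
this computation and the analysis that supports it. At the new center the tilted
likelihood has zero score, so the terms that would have to cancel are absent.
Table~\ref{tab:proofs} lists the differences.

\begin{table}[htbp]
\centering\footnotesize
\caption{Ingredients of the two proofs}\label{tab:proofs}
\medskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
 & \citet{HT} & Appendix~\ref{app:main}\\
\midrule
Exact identity & Tweedie's formula, by differentiation under the integral
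 & Completing a square\\
Integrands expanded & $L$ and $\nabla L$ & $G$\\
Numerator and denominator & Two orders of each & Leading term of each\\
Algebra & Quotient expansion and an identity for $\nabla(\nabla^2L/L)$
 & One Gaussian fourth moment\\
Curvature term $u$ & Derived twice and matched & Derived once\\
Global bounds & $L$ and five derivatives & $L$\\
\bottomrule
\end{tabularx}
\end{table}

The second route is Laplace's method, which approximates the posterior by a
Gaussian with covariance $W$ at its global mode. Rigorous versions require one to
locate that mode and to control the posterior in several regions around it; see
\citet{KTK} and \citet[Assumptions A1--A2 and Theorem~2.12]{Katsevich}. These
results cover far more general posteriors. In the present problem, all of the
concentration comes from a factor that is exactly Gaussian. By leaving the Hessian
inside $G$, where symmetry removes it from the numerator, we can bound the
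remainder by one inequality that is valid on all of $\R^d$.

\section{Examples}\label{sec:examples}

The examples are scalar. They illustrate the exact identity, the weaker
conditions, and the role of the fifth derivative.

\subsection{Gaussian location, log intensity, and log variance}

For $d=1$, the numerator in (\ref{eq:identity}) equals
$\int_0^\infty x\{G(x)-G(-x)\}\phi_P(x)dx$. In the Gaussian location model with
variance $\sigma^2$, the function $G(x)=\exp\{-x^2/(2\sigma^2)\}$ is even, and we
recover the exactness of ISD \citep{LOD}. For $Y\sim\operatorname{Poisson}(e^\theta)$
and for $Y\sim\N(0,e^\theta)$, the log ratio $\log\{G(x)/G(-x)\}$ equals
$$
-2e^z(\sinh x-x)\qquad\text{and}\qquad y^2e^{-z}(\sinh x-x),
$$
respectively. Since $\sinh x>x$ for $x>0$, the posterior mean is below the
implicit update in the first model, and above it in the second when $y\neq0$.
These are the signs found by \citet{HT}, and the identity gives both for every
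$P>0$.

\subsection{Likelihoods with kinks or zeros}

The Laplace location likelihood, $L(\theta)=\tfrac12e^{-|y-\theta|}$, is not
differentiable at $y$, so (\ref{eq:HT}) does not apply. It is bounded, and it
satisfies Assumption~\ref{ass:local} whenever $a\neq y$. Similarly, consider the
Poisson likelihood in the mean parameter, $L(\theta)=\theta^ye^{-\theta}/y!$ for
$\theta>0$ and $L(\theta)=0$ otherwise. The posterior is then the one obtained by
truncating the Gaussian prior to $(0,\infty)$. For $a>0$,
Theorem~\ref{thm:main} gives $\Delta^B-\Delta^I=P^2y/a^3+O(P^3)$.

\subsection{Four derivatives are not enough}

Let $\chi:\R\to[0,1]$ be smooth, even, supported on $[-1,1]$, and equal to one
near zero. Take $a=0$ and a binary observation whose likelihood is
$$
L(\theta)=\tfrac12+\tfrac14\operatorname{sign}(\theta)|\theta|^{9/2}\chi(\theta).
$$
This function lies in $[\tfrac14,\tfrac34]$ and has four bounded continuous
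derivatives, and $s=H=T=0$. By symmetry and dominated convergence,
$\Delta^B=\tfrac12\E[|X|^{11/2}\chi(X)]$ is asymptotic to a positive multiple of
$P^{11/4}$, which is not $O(P^3)$. Hence five derivatives cannot be replaced by
four in the theorem.

\section{Conclusion}\label{sec:conclusion}

The two second-order terms in the comparison of \citet{HT} can be derived
separately. The curvature term comes from a fixed-point equation. The mean--mode
term is the first contribution to survive symmetry once the posterior is centered
at the solution of that equation. Taking them in this order gives an elementary
proof, and it shows that the comparison depends on the likelihood away from the
predictive mean only through a growth bound.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\large\bfseries Appendix\end{center}

\noindent Appendix~\ref{app:main} contains the whole proof of
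Theorem~\ref{thm:main}. Appendix~\ref{app:further} checks that the conditions of
\citet{HT} imply ours with uniform constants, and it derives the corollary.

\section{Proofs for the identity and the expansion}\label{app:main}

\subsection{Proof of Lemma 1 (recentering identity)}

The implicit equation says that $P^{-1}(z-a)=\nabla\ell(z)$. Hence the posterior
density of $x=\theta-z$ is proportional to
$$
L(z+x)\,\phi_P(x+z-a)
\;\propto\;L(z+x)\exp\{-x'P^{-1}(z-a)\}\,\phi_P(x)
\;\propto\;G(x)\,\phi_P(x).
$$
The mean of this density is $\E(\theta|y)-z=\Delta^B-\Delta^I$. \qed

\subsection{Proof of Theorem 1 (second-order comparison)}

Put $\lambda=\norm{P}=\varepsilon\norm{\Omega}$. We take $\lambda$ below a
threshold that, like every implied constant, depends only on $d,C,c,r,M$.

\medskip\noindent\emph{The implicit update.}
If $M\lambda\leq\min(r,\tfrac12)$, then $\delta\mapsto P\nabla\ell(a+\delta)$ maps
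the ball $\norm{\delta}\leq r$ into itself with Lipschitz constant at most
$\tfrac12$. It has a unique fixed point $\Delta^I$ there, and
$\norm{\Delta^I}\leq M\lambda$. Taylor's theorem gives
$\Delta^I=Ps+PH\Delta^I+O(\lambda^3)$. Thus $\Delta^I=Ps+O(\lambda^2)$, and
inserting this on the right gives
\begin{equation}\label{eq:implicit}
\Delta^I=Ps+PHPs+O(\lambda^3).
\end{equation}

\medskip\noindent\emph{The tilted likelihood.}
Let $z=a+\Delta^I$, $p_k(x)=\nabla^k\ell(z)[x,\ldots,x]/k!$, and
$\kappa=4c+2M/r$. We claim that, for all $x\in\R^d$,
\begin{equation}\label{eq:G}
G(x)=\underbrace{1+p_2(x)+p_4(x)+\tfrac12p_2(x)^2}_{\text{even in }x}
+\,p_3(x)+O\bigl(\norm{x}^5e^{\kappa\norm{x}^2}\bigr).
\end{equation}
For $\norm{x}\leq r$, we have $\log G=p_2+p_3+p_4+O(\norm{x}^5)$, which is
$O(\norm{x}^2)$. The claim then follows from $e^w=1+w+\tfrac12w^2+O(|w|^3)$ for
bounded $w$. For $\norm{x}>r$, the remainder absorbs every other term. Indeed, the
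polynomials have bounded coefficients and degree at most four, while
$L(z)\geq e^{-Mr}L(a)$ and Assumption~\ref{ass:local}(i) give
$$
0\leq G(x)\leq C\exp\{Mr+c(r+\norm{x})^2+M\norm{x}\}\leq Ce^{\kappa\norm{x}^2}.
$$

\medskip\noindent\emph{The Gaussian moment.}
Write $X=P^{1/2}Z$ with $Z\sim\N_d(0,I_d)$. If $\kappa\lambda\leq\tfrac14$ and
$0\leq k\leq6$, then
$$
\E\bigl[\norm{X}^ke^{\kappa\norm{X}^2}\bigr]
\leq\lambda^{k/2}\,\E\bigl[\norm{Z}^ke^{\norm{Z}^2/4}\bigr]=O(\lambda^{k/2}).
$$
We may therefore integrate (\ref{eq:G}). The even terms drop out of $\E[XG(X)]$,
so
$$
\E[G(X)]=1+O(\lambda),\qquad \E[XG(X)]=\E[Xp_3(X)]+O(\lambda^3).
$$
Both integrals converge absolutely, so the posterior, whose kernel is $G\phi_P$,
has a mean. The fourth-moment formula
$\E[X_iX_jX_kX_l]=P_{ij}P_{kl}+P_{ik}P_{jl}+P_{il}P_{jk}$ \citep{Isserlis} and the
symmetry of $T^I$ give
$$
\E[X_ip_3(X)]=\frac16\sum_{j,k,l}T^I_{jkl}\,\E[X_iX_jX_kX_l]
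=\frac12\{P(T^I:P)\}_i.
$$
This is $O(\lambda^2)$, so dividing it by $1+O(\lambda)$ changes it by
$O(\lambda^3)$. Lemma~\ref{lem:recenter} now gives (\ref{eq:gap}). Finally,
$T^I=T+O(\lambda)$, and adding (\ref{eq:gap}) to (\ref{eq:implicit}) yields
$$
\Delta^B=Ps+PHPs+\tfrac12P(T:P)+O(\lambda^3).
$$
With $P=\varepsilon\Omega$, this equation, (\ref{eq:implicit}), and the definition
$\Delta^E=Ps$ are the three assertions. \qed

\section{Uniform conditions and the mean correction}\label{app:further}

\subsection{Proof of Lemma 2}

We may assume $c>0$, and then (i) is the case $k=0$ of (\ref{eq:HT}). Taking $x=0$
there shows that $C\geq1$. Put $B=Ce^c$ and $r=1/(4B)$. On the ball
$\norm{\theta-a}\leq2r$, whose radius is less than one, (\ref{eq:HT}) gives
$\norm{\nabla^kL}\leq BL(a)$ for $k\leq5$. The mean value theorem then gives
$L\geq L(a)/2$, so $\norm{\nabla^kL}/L\leq2B$ on this ball. Each partial derivative
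of $\ell$ of order one to five is a fixed polynomial in the entries of
$\nabla^kL/L$, $1\leq k\leq5$. Hence (ii) holds with an $M$ that depends only on
$d$ and $B$. \qed

\subsection{Proof of Corollary 1}

The symmetric matrix $A=P^{1/2}\nabla^2\ell(z)P^{1/2}$ has norm at most
$M\lambda\leq\tfrac12$. Hence $W=P^{1/2}(I_d-A)^{-1}P^{1/2}$ is positive definite
and equals $P+O(\lambda^2)$. It follows that
$W(T^I:W)=P(T^I:P)+O(\lambda^3)$, and (\ref{eq:gap}) completes the proof. \qed

\end{document}
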